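# A Topological Approach to the Loss of Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Steerable networks lose equivariance on a pixel grid because a rotated or shifted image must be interpolated. We ask whether nonlinear interpolation, such as a learned one, can remove this loss for images on $\mathbb Z^d$ whose $c$ channels take arbitrary values in $[-1,1]$. We prove that a group $\Lambda\supseteq\mathbb Z^d$ of translations acts on these images by uniformly local maps, extending the integer shifts, if and only if the index $[\Lambda:\mathbb Z^d]$ divides $c$. No linearity, smoothness or finite receptive field is assumed. This also determines the rotation groups that can act locally together with the integer shifts. We further show that for almost every rotation, every continuous interpolation commuting with integer shifts has worst case error at least half the dynamic range, and that this bound is attained. Exactness for all rigid motions becomes possible if an arbitrarily small part of the pixels and of the dynamic range is reserved, or if locality is dropped and images have finite energy.

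## 1 Introduction

A convolutional network commutes with integer shifts because these shifts merely permute pixels. The same holds for quarter turns in a group equivariant network (Cohen & Welling, 2016). Steerable networks aim at finer rotations (Cohen & Welling, 2017; Weiler & Cesa, 2019), and here a difficulty appears before any filter is chosen. To speak of exact equivariance, the group has to act on pixel arrays. Interpolating and resampling gives a map for each motion, but these maps need not obey the group law.

Kundu & Kondor (2025) measure this failure by a quantity $\Delta(g)$ attached to a linear interpolation kernel. They bound the equivariance error of a steerable layer by such terms together with a quadrature error. For a Hölder continuous kernel, a finer angular grid reduces the quadrature error but leaves $\Delta(g)$ unchanged. One might hope to remove what remains with a larger receptive field, more channels, or a neural network in place of the kernel. We determine how far these remedies can go.

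### 1.1 Related Work

For linear representations, the conflict between subpixel shifts and critical sampling goes back at least to Simoncelli et al. (1992). A common remedy is to restrict to band limited features (Karras et al., 2021). Linear resampling maps compose exactly when the motions preserve the space of reconstructed images (see, for example, Shocher, 2026). Ortega-Cerdà (2026) proved that balls have no Riesz bases of exponentials, so even irregular grids cannot sample the images band limited to a ball both stably and without redundancy; see also Wan (2026). These results concern linear spaces of images. Among nonlinear methods, adaptive polyphase sampling (Chaman & Dokmanić, 2021) obtains shift invariance through a discontinuous choice of grid.

The closest mathematical results concern discrete or quantum alphabets. The full shift on $k$ symbols has a $q$-th root exactly when $k$ is a $q$-th power (Lind, 1984). This is explained by the index of a one dimensional reversible cellular automaton (Kari, 1996; Gross et al., 2012), which Ranard et al. (2022) extended to approximately local quantum dynamics. Those arguments count symbols or use operator algebras. For real valued pixels the standard invariant is mean dimension (Gromov, 1999; Lindenstrauss & Weiss, 2000). It can take any nonnegative value, so by itself it yields no divisibility condition.

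### 1.2 Main Contribution

Our main result, Theorem 2, is a necessary and sufficient condition for a group of translations to act locally on all images with $c$ bounded channels, extending the integer shifts. Pixel shuffle (Shi et al., 2016) produces such an action by treating channels as subpixels. We show that nonlinear local methods realize no further group. The theorem also classifies the admissible rotation groups and restricts strided encoders. It implies that the shift on $([-1,1]^c)^{\mathbb Z}$ has a continuous $q$-th root exactly when $q$ divides $c$. We know of no earlier proof of even this case.

Theorem 1 gives the exact minimax error of continuous interpolation for almost every rotation. Propositions 2 and 3 show that the obstruction disappears if either locality or the requirement of handling all images is removed.

Three ideas are borrowed. Slightly dilating a grid and passing to a limit comes from Beurling's (1989) work on sampling. Cutting a reversible system into independent pieces comes from the index theory cited above. Studying fixed sets through Steenrod powers and Borel's formula is classical (Borel, 1960; Bredon, 1972). The main new step extracts a cohomological root of a cube from a decomposition that holds only approximately, with estimates independent of the dimension of the cube.

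## 2 The Principles Behind Resampling

Let $M=[-1,1]^c$, with the maximum norm $|\cdot|$. An *image* is an element of the compact space $\mathcal X=M^{\mathbb Z^d}$, with the product topology. We write $\|f\|=\sup_z|f(z)|$ and $(\sigma_zf)(y)=f(y-z)$. A rigid motion $g=(t,R)\in \mathrm E(d)$ acts by $gx=Rx+t$. Closed Euclidean balls are denoted by $\mathbb B(x,\rho)$.

### 2.1 Interpolation

**Definition 1.** An *interpolation* is a continuous map $\mathcal X\times\mathbb R^d\to M$, written $(f,x)\mapsto\mathcal I[f](x)$, such that for all $z\in\mathbb Z^d$,
$$\mathcal I[f](z)=f(z),\qquad \mathcal I[\sigma_zf](x+z)=\mathcal I[f](x).$$

Examples are bilinear interpolation, clipped bicubic interpolation, and continuous convolutional decoders with values in $M$ that reproduce the pixels.

**Definition 2.** Let $f^g(z)=\mathcal I[f](gz)$ be the resampled image. The *loss of equivariance* is
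$$\Delta_\infty(g)=\sup_{f\in\mathcal X}\ \sup_{x\in\mathbb R^d}\big|\mathcal I[f](gx)-\mathcal I[f^g](x)\big|. \tag{1}$$

Kundu & Kondor (2025) evaluate the same difference on single impulses. Impulses do not determine a nonlinear map, so we take the supremum over all images. Our lower bounds concern $\Delta_\infty$.

### 2.2 Locality

Resampling need not come from an interpolant. A rotation may, for instance, be computed by successive shears. The next definition allows such methods.

**Definition 3.** A family of maps $T_g:\mathcal X\to\mathcal X$, indexed by a set of rigid motions, is *local* if for every $\varepsilon>0$ there are $\delta,\rho>0$ such that, for all $g,z,f,f'$,
$$|f-f'|\le\delta\ \text{ on }\ \mathbb Z^d\cap\mathbb B(g^{-1}z,\rho)\quad\Longrightarrow\quad |T_gf(z)-T_gf'(z)|\le\varepsilon .$$
A family indexed by a group containing $\mathbb Z^d$ is an *exact action* if $T_gT_h=T_{gh}$ for all $g,h$, and $T_z=\sigma_z$ for $z\in\mathbb Z^d$.

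An output pixel may depend on the whole image, provided that the influence of distant pixels fades. No continuity in $g$ is required. By compactness, every interpolation gives a local family $T_gf=f^{g^{-1}}$. Nearest neighbor resampling is also local. Composing the members of two local families gives a local family.

## 3 Loss of Equivariance

We first consider a single motion.

**Theorem 1.** *Let $\mathcal I$ be an interpolation and let $R\in \mathrm O(d)$.*

*(a) There are $t\in\mathbb R^d$ and an image $f$ with $|f(0)|=1$ such that $\mathcal I[f]=\mathcal I[-f]$ on the whole grid $R\mathbb Z^d+t$. Consequently $\Delta_\infty(t,R)\ge1$.*

*(b) If $R\mathbb Z^d\cap\mathbb Z^d=\{0\}$, then $\Delta_\infty(t,R)\ge1$ for every $t$.*

*(c) Some interpolation has $\Delta_\infty(g)\le1$ for every $g\in\mathrm E(d)$.*

**Remark 1.** For $d\ge2$, the condition in (b) holds for almost every rotation. In the plane it holds unless both the sine and the cosine of the angle are rational, so it covers $45^\circ$. For these rotations the minimax error is exactly half the dynamic range, whatever the number of channels or the size of the receptive field. This is a worst case statement and says nothing about average errors on natural images.

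## 4 Exact Equivariance

### 4.1 Translations

Theorem 1 leaves open whether a prescribed group, such as that of half pixel shifts, can act exactly. The answer depends on the arithmetic of the channel count.

**Theorem 2.** *Let $\Lambda$ be a subgroup of $\mathbb R^d$ containing $\mathbb Z^d$. Then $\Lambda$ has a local exact action on $\mathcal X$ if and only if $[\Lambda:\mathbb Z^d]$ is finite and divides $c$.*

**Remark 2.** When the index is finite, an exact action is local as soon as each $T_t$ is continuous. Indeed, $T_t$ commutes with shifts, there are finitely many cosets, and $f\mapsto T_tf(0)$ is uniformly continuous.

For example, planar images with two channels admit an exact horizontal half pixel shift, and also a vertical one. No continuous choice of the two can commute, since together they would generate a lattice of index four.

A $q$-th root of the one dimensional shift generates an exact action of $\frac1q\mathbb Z$, so we obtain the following.

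**Corollary 1.** *The shift on $([-1,1]^c)^{\mathbb Z}$ has a continuous $q$-th root if and only if $q$ divides $c$. In particular, it is not the time one map of a continuous flow.*

### 4.2 Rotations

**Corollary 2.** *Let $H$ be a subgroup of $\mathrm O(d)$, and let $\Lambda_H=\sum_{R\in H}R\mathbb Z^d$. The group generated by $H$ and $\mathbb Z^d$ has an exact action on $\mathcal X$ in which each individual map $T_R$, $R\in H$, is local if and only if $[\Lambda_H:\mathbb Z^d]$ is finite and divides $c$.*

With one channel, only the symmetries of the grid remain. In the plane, an admissible rotation has finite order and rational entries, so it is a multiple of $90^\circ$ for every $c$. Thus the groups $C_8$ and $C_{16}$ used in steerable networks never act exactly and locally on all images together with the integer shifts.

### 4.3 Strided Layers

**Corollary 3.** *Let $\mathcal E$ be a continuous map from the images with $c'$ channels onto $\mathcal X$, with integer stride $s$, so that $\mathcal E\sigma_{sz}=\sigma_z\mathcal E$. If $\mathcal Ef$ determines $\mathcal E\sigma_zf$ for every $f$ and every $z\in\mathbb Z^d$, then $s^d$ divides $c$.*

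For instance, a continuous planar encoder with stride eight and fewer than $64$ bounded channels cannot both use every latent array and be equivariant to one pixel shifts. This holds however the shifts are made to act on the latent arrays.

### 4.4 Periodic Images

We now describe where divisibility comes from. Suppose that $G=\Lambda/\mathbb Z^d$ is a finite $p$-group and that $\Lambda$ has a local exact action. The $n\mathbb Z^d$-periodic images form a cube $Y$ of dimension $N=cn^d$, on which $t+\mathbb Z^d\in G$ acts by $T_{nt}$. Homeomorphisms of a cube preserve its boundary, so $G$ acts on the sphere $Y/\partial Y$. By Smith's theorem, the fixed set of a subgroup $K$ has the mod $p$ cohomology of a sphere. Call its dimension $\nu(K)$.

**Proposition 1.** *For all sufficiently large $n$, every subgroup $K\le G$ satisfies $\nu(K)=cn^d/|K|$.*

The formula is evident if $G$ permutes coordinates freely. In general, $G$ only moves the influence of each pixel far around the torus. We show that for cyclic $K$ this forces $Y$ to be approximately a product of $|K|$ equal factors. That is enough to determine $\nu(K)$ exactly, and Borel's formula then handles the other subgroups.

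## 5 Restoring Equivariance

The obstruction disappears with any positive amount of redundancy. For comparison, band limiting to the Nyquist ball retains only $\pi/4$ of the spectrum in two dimensions and $\pi/6$ in three.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there are an interpolation $\mathcal I$, a closed set $\mathcal X_0\subset\mathcal X$ and a periodic set $\mathcal P\subset\mathbb Z^d$ of density at least $1-\varepsilon$ with the following properties.*

*(a) Every array $\mathcal P\to[-1+\varepsilon,1-\varepsilon]^c$ extends to an image in $\mathcal X_0$.*

*(b) For all $f\in\mathcal X_0$ and $g\in\mathrm E(d)$, we have $f^g\in\mathcal X_0$ and $\mathcal I[f^g]=\mathcal I[f]\circ g$.*

It also disappears for images of finite energy, if locality is not required.

**Proposition 3.** *For $d\ge2$ there is a jointly continuous, norm preserving action of $\mathrm E(d)$ on $\ell^2(\mathbb Z^d;\mathbb R^c)$, not required to be linear, that extends the integer shifts. On images with spectrum in the Nyquist ball it is ideal band limited resampling.*

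These are existence results. We claim no bound on their conditioning, and in Proposition 3 a quarter turn need not act by permuting pixels.

## 6 Conclusion

On the space of all images with bounded channels, local nonlinear resampling realizes exactly the translation and rotation groups that pixel shuffle realizes. For almost every rotation, continuous interpolation has worst case error at least half the dynamic range. An exactly steerable architecture must therefore restrict its feature maps, or give up locality or continuity. It remains open how well conditioned the interpolation of Proposition 2 can be as the redundancy tends to zero.

## A Background

Homology and cohomology have coefficients in the field $\mathbb F_p$. We use singular homology and Čech cohomology. On pairs of relatively open subsets of a cube, Čech and singular cohomology agree.

A compact space is a *cohomology $k$-sphere* if its reduced cohomology is one dimensional and lies in degree $k$. The empty set corresponds to $k=-1$. The fixed set of a group $K$ acting on $F$ is written $F^K$.

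For the cyclic group $C_p$, we write $H^*_{C_p}$ for Borel equivariant cohomology. It is a module over $H^*(BC_p)$, which is nonzero in every nonnegative degree. Beyond the Borsuk–Ulam and Künneth theorems and other textbook facts, the results we quote are stated in Appendix D.

## B Proofs

### B.1 Proof of Theorem 1

(a) For $k\ge1$, apply Lemma 1 with $B_k=(1+1/k)R$, $F_z(f)=\mathcal I[f](B_kz)$ and $\rho=k$. Shift the resulting pixel $y$ to the origin. This gives an image $f_k$ with $|f_k(0)|=1$ and a vector $t_k$ such that
$$\mathcal I[f_k]=\mathcal I[-f_k]\quad\text{on }(B_k\mathbb Z^d+t_k)\cap\mathbb B(0,k).$$
Reducing modulo $B_k\mathbb Z^d$, we may take the $t_k$ bounded. Along a subsequence, $f_k\to f$ and $t_k\to t$. By continuity, $|f(0)|=1$ and $\mathcal I[f](Rz+t)=\mathcal I[-f](Rz+t)$ for every $z\in\mathbb Z^d$.

For $g=(t,R)$ we therefore have $f^g=(-f)^g$. At $x=g^{-1}0$, the first term in (1) equals $f(0)$ for $f$ and $-f(0)$ for $-f$, while the second term is the same for both. One of the two errors is at least $1$.

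(b) The function $t\mapsto\Delta_\infty(t,R)$ is a supremum of continuous functions, hence lower semicontinuous. By Definition 1, it is invariant under translation by $\mathbb Z^d+R\mathbb Z^d$. The annihilator of this subgroup is $\mathbb Z^d\cap R\mathbb Z^d=\{0\}$, so the subgroup is dense. A lower semicontinuous function invariant under a dense subgroup is constant. Now use (a).

(c) Let $b(x)=\max(0,1-4\|x\|_2)$ and $\mathcal I[f](x)=\sum_yb(x-y)f(y)$. The two terms in (1) have the forms $b(gx-y)f(y)$ and $b(x-z)b(gz-y')f(y')$. If both are nonzero, then $\|y-y'\|_2<3/4$, so $y=y'$. In all cases their difference is a pixel value times a number in $[-1,1]$. ∎

### B.2 Proof of Theorem 2

**Sufficiency.** Suppose $k=[\Lambda:\mathbb Z^d]$ divides $c$, and choose coset representatives $r_1,\dots,r_k$. Distribute the channels of each pixel $z$ equally among the points $z+r_i$. This identifies $\mathcal X$ with $([-1,1]^{c/k})^\Lambda$. Any group of rigid motions preserving $\Lambda$ acts on this space by permuting points. The action is local and extends the integer shifts.

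**The index is finite.** Suppose a local exact action exists and the index is infinite. Take $\delta,\rho$ from Definition 3 for $\varepsilon=1$, and put
$$C=(1+\sqrt d)\sqrt d,\qquad \rho_1=\rho+C,\qquad \eta=\delta/(2\rho_1).$$
The functions $f\mapsto T_tf(0)$, indexed by the infinite set $\Lambda\cap[0,1)^d$, are bounded and equicontinuous. By the Arzelà–Ascoli theorem, two of them, with indices $t\neq t'$, differ by at most $\eta$ everywhere. Let $\tau=t-t'$. Commutation with shifts and the group law give
$$\|T_{\pm\tau}f-f\|\le\eta\qquad\text{for all }f. \tag{2}$$
After renumbering the coordinates and possibly changing the sign of $\tau$, assume $\tau_1>0$.

Define $Bz=z+z_1\tau$ and $F_z(f)=T_{-z_1\tau}f(z)$. Then $\det B=1+\tau_1>1$, and $B$ has operator norm at most $1+\sqrt d$. Let $f,y$ be given by Lemma 1 with radius $(1+\sqrt d)\rho_1+C$. Choose $w\in\mathbb Z^d$ with $\|Bw-y\|_2\le C$, and put $s=w_1\tau$.

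Every pixel $z\in\mathbb B(y-s,\rho)$ satisfies $\|z-w\|_2\le\rho_1$. For such $z$, Lemma 1 gives $F_z(f)=F_z(-f)$, and (2) gives
$$|T_{-s}(\pm f)(z)-F_z(\pm f)|\le\rho_1\eta=\delta/2.$$
So $T_{-s}f$ and $T_{-s}(-f)$ differ by at most $\delta$ on $\mathbb B(y-s,\rho)$. Applying $T_s$ and using locality yields $|2f(y)|\le1$. This contradicts $|f(y)|=1$.

**The index divides $c$.** Fix a prime $p$. Restrict the action to the preimage in $\Lambda$ of the Sylow $p$-subgroup $G$ of $\Lambda/\mathbb Z^d$. By Proposition 1, $cn^d/|G|$ is an integer for all large $n$. Taking $n$ prime to $p$ shows that $|G|$ divides $c$. This holds for every $p$. ∎

### B.3 Proof of Proposition 1

**Normalization.** The group $G$ acts on the cube $M$ of constant images, and hence on $M/\partial M$. By Theorem D1, the fixed set is a cohomology sphere. It contains the collapsed boundary, so it contains a second point. Thus $G$ fixes an interior point of $M$.

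Conjugate the action by a homeomorphism of $M$, applied at every pixel, that moves this point to $0$. This preserves locality and the numbers $\nu(K)$. We may therefore assume $T_t0=0$ for all $t$.

**Cyclic subgroups.** The trivial subgroup has $\nu=N$. Let $K$ be cyclic of order $q=p^e>1$. By the Smith normal form, $\mathbb Z^d$ has a basis $b_1,\dots,b_d$ such that $b_1/q$ generates $K$. Put $\psi=T_{-nb_1/q}$, acting on $Y$.

For large $n$, Lemmas 2 and 3 show that $k=N/q$ is an integer. They also provide a closed set $W\subset Y$ and a class $v\in H^k(Y,W)$ such that the sets $\psi^{-j}W$ cover $\partial Y$ and
$$v\smile\psi^*v\smile\dots\smile(\psi^{q-1})^*v\ne0\quad\text{in }H^N(Y,\partial Y). \tag{3}$$

For $0\le i\le e$, let $q_i=q/p^i$ and let $K_i\le K$ be the subgroup of order $p^i$, which acts through the powers of $\psi^{q_i}$. Set
$$W_i=\bigcup_{0\le j<q_i}\psi^{-j}W,\qquad v_i=\prod_{0\le j<q_i}(\psi^j)^*v\in H^{q_ik}(Y,W_i).$$
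Then $(\partial Y)^{K_i}\subset W_i$. We claim that $v_i$ restricts to a nonzero class on the pair $(Y^{K_i},(\partial Y)^{K_i})$.

For $i=0$ this is (3). Suppose it holds for some $i<e$. The cohomology of this pair is the reduced cohomology of $(Y/\partial Y)^{K_i}$, so it is one dimensional by Theorem D1. On the pair, $\chi=\psi^{q_{i+1}}$ satisfies $\chi^p=\mathrm{id}$, and
$$v_i=\prod_{0\le l<p}(\chi^l)^*v_{i+1}.$$
Lemma 4 now proves the claim for $i+1$.

At $i=e$, the claim says that $(Y/\partial Y)^K$ has nonzero reduced cohomology in degree $k$. Hence $\nu(K)=N/q$. Since $G$ has finitely many subgroups, one threshold for $n$ serves all cyclic ones.

**Other subgroups.** We use induction on $|K|$. A noncyclic $K$ has a subgroup $K'$ with $K/K'\cong C_p\times C_p$. There are $p+1$ subgroups strictly between them, each of order $p|K'|$. Apply Theorem D2 to the action of $K/K'$ on $(Y/\partial Y)^{K'}$. By the inductive hypothesis,
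$$\frac N{|K'|}-\nu(K)=(p+1)\left(\frac N{p|K'|}-\nu(K)\right).$$
Solving gives $\nu(K)=N/(p^2|K'|)=N/|K|$. ∎

### B.4 Proof of Corollary 2

If the index divides $c$, use the permutation action from Section B.2, noting that $H$ preserves $\Lambda_H$.

Conversely, for each $R\in H$, the family $T_{Rz}=T_R\sigma_zT_{R^{-1}}$, $z\in\mathbb Z^d$, is local. By composition, the action of $\mathbb Z^d+R_1\mathbb Z^d+\dots+R_k\mathbb Z^d$ is local for any $R_1,\dots,R_k\in H$. By Theorem 2, each such group has index dividing $c$. One with the largest index contains all the others, so it equals $\Lambda_H$. ∎

### B.5 Proof of Corollary 3

The formula $T_{z/s}(\mathcal Ef)=\mathcal E\sigma_zf$ defines an exact action of $\frac1s\mathbb Z^d$ on $\mathcal X$. A continuous surjection of compact Hausdorff spaces is a quotient map, so each $T_{z/s}$ is continuous. Apply Remark 2 and Theorem 2. ∎

### B.6 Proof of Proposition 2

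Treating channels separately, assume $c=1$. We construct a compact $\mathrm E(d)$-invariant set of continuous functions on which sampling is injective.

**Markers.** Let $\kappa=\varepsilon/(16d)$ and $r=\kappa^{-1/2}$. Put $a_0=0$ and $a_i=10re_i$ for $1\le i\le d$, and choose distinct heights $h_0,\dots,h_d\in(1-\varepsilon/4,1)$. For an integer $L>100r$, define
$$m(x)=\sum_{k\in L\mathbb Z^d}\sum_{i=0}^d\max\big(0,\ h_i-\kappa\|x-k-a_i\|_2^2\big).$$
The bumps have radius less than $r$, and their centers are at least $10r$ apart. Each exceeds $1-\varepsilon/2$ within distance $\sqrt d$ of its center. They avoid the cube $\Omega=(20r,L-20r)^d$ and its translates by $L\mathbb Z^d$.

**Data.** Let $D=\lceil(1-\varepsilon)L^d\rceil$ and $D'=D+\dim \mathrm E(d)$. For large $L$, every grid $g\mathbb Z^d$ has at least $D'$ points in $\Omega$. Since $\mathrm E(d)/\mathbb Z^d$ is compact, there is a finite dimensional space $\mathcal W\subset C_c^\infty(\Omega)$ with the following property. Every motion has a neighborhood, and pixels $z_1,\dots,z_{D'}$, such that evaluation at the points $gz_l$ maps $\mathcal W$ onto $\mathbb R^{D'}$ for all $g$ in that neighborhood.

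For $g$ in such a neighborhood, $(w_i)\in\mathcal W^D$ and $\beta\in\mathbb S^{D-1}$, consider the $D'$ equations $\sum_i\beta_iw_i(gz_l)=0$. They define a submanifold of codimension $D'$, whose dimension is $\dim\mathcal W^D-1$. Its projection to $\mathcal W^D$ is null, and countably many neighborhoods cover $\mathrm E(d)$. Hence there is a $D$-dimensional space $V\subset\mathcal W$ on which sampling on every grid $g\mathbb Z^d$ is injective.

Choose a set $\mathcal P_0\subset\Omega\cap\mathbb Z^d$ of $D$ pixels on which evaluation of $V$ is bijective, and let $\mathcal P=\mathcal P_0+L\mathbb Z^d$. Let $V_1\subset V$ be the compact set of functions bounded in absolute value by $1-\varepsilon$ on $\mathcal P_0$. Fix a homeomorphism $\phi:\mathbb R\to(-1+\varepsilon/2,1-\varepsilon/2)$ that is the identity on $[-1+\varepsilon,1-\varepsilon]$. Let $\mathcal M$ consist of all functions
$$\Big(m+\sum_{k\in L\mathbb Z^d}\phi\big(v_k(\cdot-k)\big)\Big)\circ g,\qquad v_k\in V_1,\quad g\in\mathrm E(d).$$
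Translations in $L\mathbb Z^d$ can be absorbed by relabeling the $v_k$, so $g$ may be taken in a compact set. Thus $\mathcal M$ is compact for locally uniform convergence.

**Decoding.** For a function in $\mathcal M$, the samples on $\mathbb Z^d$ exceeding $1-\varepsilon/2$ form separated clusters, one for each bump. Each cluster contains $d+1$ affinely independent points. Since $\kappa$ is known, their values determine the center and height of the bump.

A center of height $h_0$, together with the nearest centers of the other heights, determines $g$ up to a translation in $L\mathbb Z^d$. The remaining samples then determine every $v_k$. So sampling is a homeomorphism from $\mathcal M$ onto a closed, shift invariant set $\mathcal X_0$, which satisfies (a).

On $\mathcal X_0\times\mathbb R^d$, define $\mathcal I$ by inverting this homeomorphism. On $\mathcal X\times\mathbb Z^d$, put $\mathcal I[f](z)=f(z)$. These prescriptions agree where both apply. They define a continuous function on a closed subset of the compact metrizable space $(\mathcal X\times\mathbb R^d)/\mathbb Z^d$, and Tietze's theorem extends it to an interpolation. Invariance of $\mathcal M$ gives (b). ∎

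### B.7 Proof of Proposition 3

Write $\ell^2(\mathbb Z^d;\mathbb R^c)=V_0\oplus V_1$ orthogonally, where $V_0$ consists of the images with spectrum in the Nyquist ball. Band limited resampling is a continuous orthogonal representation of $\mathrm E(d)$ on $V_0$. Since $d\ge2$, the space $V_1$ is infinite dimensional. Let $V_2=L^2(\mathbb R^d)$.

On both $V_1$ and $V_2$, integer shifts are isometries with $\langle\sigma_zv,v\rangle\to0$ as $z\to\infty$. They therefore act freely on the unit spheres, and each point has positive distance from the rest of its orbit. The spheres are contractible. So the two quotients are separable metrizable $\ell^2$-manifolds of type $K(\mathbb Z^d,1)$.

By Theorem D4, there is a homeomorphism between the quotients inducing the identity on $\mathbb Z^d$. Lift it to the spheres and extend it by positive homogeneity. This gives a norm preserving homeomorphism $h:V_1\to V_2$ commuting with integer shifts. The required action is
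$$T_g(v_0+v_1)=g\cdot v_0+h^{-1}\big(g\cdot h(v_1)\big).\qquad∎$$

## C Technical Lemmas

**Lemma 1.** *Let $B$ be a real $d\times d$ matrix with $|\det B|>1$, and let $F_z:\mathcal X\to\mathbb R^c$, $z\in\mathbb Z^d$, be continuous. For every $\rho>0$ there are $f\in\mathcal X$ and $y\in\mathbb Z^d$ such that $|f(y)|=1$, and $F_z(f)=F_z(-f)$ whenever $Bz\in\mathbb B(y,\rho)$.*

*Proof.* The number of $z$ with $Bz$ within distance $\rho$ of the box $[1,n]^d$ is $n^d/|\det B|+O(n^{d-1})$. For large $n$ this is less than $n^d$. The images supported in the box with $\|f\|=1$ form a sphere of dimension $cn^d-1$. The corresponding $F_z$ map this sphere to a Euclidean space of dimension at most $cn^d-1$. The Borsuk–Ulam theorem gives $f$, and we take $y$ to be a pixel where its norm is attained. ∎

In the next two lemmas, $Y$, $q$ and $\psi$ are as in Section B.3. Thus $\psi^q=\mathrm{id}$ and $\psi0=0$. All cubes have the form $[-1,1]^m$ and carry the maximum norm.

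**Lemma 2 (Approximate product).** *For each $n$ there are a cube $Q$ and maps $D:Y\to Q$ and $\Psi:Q^q\to Y$ with the following properties, where $\Phi(y)=(D\psi^jy)_{0\le j<q}$.*

*(a) The maps $\Phi$ and $\Psi$ send $0$ to $0$, and have a modulus of continuity independent of $n$.*

*(b) There are $\varepsilon_n\to0$ such that $\|\Psi\Phi y-y\|\le\varepsilon_n$ on $Y$ and $\|\Phi\Psi\zeta-\zeta\|\le\varepsilon_n$ on $D(Y)^q$.*

*Proof.* **Notation.** Assign to each pixel a position in $\mathbb R/\mathbb Z$, namely its $b_1$-coordinate divided by $n$. A subset of this circle will also denote the set of pixels of $\mathbb Z^d/n\mathbb Z^d$ positioned in it.

Arrays in this proof are arbitrary sequences indexed by $n$, so the estimates obtained are uniform. We write $y\approx y'$ *on* a set if their maximum difference there tends to zero. We write $y\approx y'$ *inside* an open set if this holds on each compact subset. A relation that holds inside every member of a finite open cover holds everywhere.

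The powers of $\psi$ belong to one local family. They therefore share a modulus of continuity, and for every open set $U$,
$$y\approx y'\text{ inside }U+j/q\iff\psi^jy\approx\psi^jy'\text{ inside }U. \tag{4}$$

**Overwriting slabs.** Put $a=1/(8q)$, $A=[-a,a]$ and $A_j=A+j/q$. Let $\pi_jy=(\psi^jy)|_A$ and $\pi y=(\pi_jy)_j$. For $\alpha\in M^A$, let $O^\alpha$ replace the values on $A$ by $\alpha$, and set $O_j^\alpha=\psi^{-j}O^\alpha\psi^j$. The following identities are exact:
$$\pi_jO_j^\alpha y=\alpha,\qquad O_j^\alpha O_j^\beta=O_j^\alpha,\qquad O_j^{\pi_jy}y=y.$$
By (4), $O_j^\alpha y\approx y$ inside the complement of $A_j$. Also by (4), $O_j^\alpha$ preserves the relation $\approx$ inside any open set.

For $\boldsymbol\alpha=(\alpha_j)$, let $O^{\boldsymbol\alpha}=O_{q-1}^{\alpha_{q-1}}\cdots O_0^{\alpha_0}$, and write $P=O^{\mathbf 0}$. Let $U_j$ be the complement of $\bigcup_{i\ne j}A_i$. The last two observations give
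$$O^{\boldsymbol\alpha}y\approx O_j^{\alpha_j}y\quad\text{inside }U_j,$$
and this holds for any order of the factors. The open sets $U_j$ cover the circle, and $U_j\supset A_j$. Hence
$$\pi O^{\boldsymbol\alpha}y\approx\boldsymbol\alpha,\qquad O^{\boldsymbol\alpha}O^{\boldsymbol\beta}y\approx O^{\boldsymbol\alpha}y,\qquad O^{\pi y}y=y,\qquad \psi Py\approx P\psi y. \tag{5}$$
The last relation holds because conjugation by $\psi$ only reorders the factors of $P$.

By (5), $\psi^iPy\approx0$ on $A$ for every $i$. By (4) and $\psi0=0$, it follows that
$$\psi^iPy\approx0\quad\text{inside the interior of }A_j,\qquad\text{for all }i,j. \tag{6}$$

**The maps.** Let $J=[0,1/q)$ and $Q=M^A\times M^J$, and define
$$D(y)=\big(y|_A,\ (Py)|_J\big).$$
Given $\zeta=(\alpha_j,x_j)_j\in Q^q$, extend each $x_j$ by zero to $\tilde x_j\in Y$. Let $x\in Y$ equal $\psi^{-j}\tilde x_j$ on $J+j/q$ for each $j$, and define $\Psi(\zeta)=O^{\boldsymbol\alpha}x$. These maps use a bounded number of powers of $\psi$ and of coordinate replacements, which proves (a).

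**The compositions.** Suppose $\zeta=(D(y_j))_j$ for arbitrary $y_j\in Y$, and put $J'=(-a,1/q+a)$. By (6), $\tilde x_j\approx Py_j$ inside $J'$. Then (4) gives $x\approx\psi^{-j}Py_j$ on $J+j/q$. By (6) again, $x\approx0$ inside the interior of every $A_i$. Together these give
$$x\approx\psi^{-j}Py_j\quad\text{inside }J'+j/q. \tag{7}$$

First take $y_j=\psi^jy$, so that $\zeta=\Phi y$ and $\boldsymbol\alpha=\pi y$. By (5) and (7), $x\approx Py$. Therefore
$$\Psi\Phi y\approx O^{\pi y}Py\approx O^{\pi y}y=y.$$

Now take general $y_j$. By (4) and (7), $\psi^ix\approx\psi^{i-j}Py_j$ inside $J'+(j-i)/q$. As $j$ varies, these sets cover the circle, and each right hand side is $\approx0$ on $A$. Thus $\pi x\approx0$, and so $Px\approx O^{\pi x}x=x$.

For $y=\Psi\zeta=O^{\boldsymbol\alpha}x$, relation (5) gives $\pi_jy\approx\alpha_j$ and $Py\approx Px\approx x$. Hence, on $J$,
$$P\psi^jy\approx\psi^jx\approx Py_j=x_j.$$
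This says $\Phi\Psi\zeta\approx\zeta$, and (b) follows. ∎

**Lemma 3 (Root of the fundamental class).** *For all large $n$, the number $k=N/q$ is an integer, and there are a closed set $W\subset Y$ with $\partial Y\subset\bigcup_j\psi^{-j}W$ and a class $v\in H^k(Y,W)$ satisfying (3).*

*Proof.* Let $\omega$ be a nondecreasing modulus from Lemma 2, with $\omega(0)=0$. Let $Z_\eta$ be the open $\eta$-neighborhood of $D(Y)$ in $Q$, and put $\kappa(\eta)=\omega(\omega(\eta))+\eta+\varepsilon_n$. For $y\in Y$ and $\zeta\in Z_\eta^q$, Lemma 2 gives
$$\|y\|\le\omega(\|\Phi y\|)+\varepsilon_n,\qquad \|\Phi\Psi\zeta-\zeta\|\le\kappa(\eta),\qquad \|\zeta\|\le\omega(\|\Psi\zeta\|)+\kappa(\eta). \tag{8}$$

Set $s_1=1/2$. Choose positive constants $r_1,s_2,r_2,\eta_2,\eta_1$ in this order, each sufficiently small in terms of $\omega$ and the preceding ones. Then take $n$ large. We can arrange that
$$\omega(r_1)+\varepsilon_n<s_1,\qquad \omega(s_2)+\kappa(\eta_1)<r_1,\qquad \omega(r_2)+\varepsilon_n<s_2,\qquad \kappa(\eta_2)<r_2,$$
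$$\eta_1+\kappa(\eta_1)<\eta_2,\qquad r_2+\kappa(\eta_1)<r_1,\qquad s_2+\varepsilon_n<s_1.$$

Consider the pairs
$$\mathbf Y_s=\big(Y,\{y:\|y\|>s\}\big),\qquad \mathbf Z_i=\big(Z_{\eta_i},\{\zeta\in Z_{\eta_i}:\|\zeta\|>r_i\}\big).$$
For $0\le s<1$, the homology of $\mathbf Y_s$ is one dimensional and lies in degree $N$. The inclusions between these pairs induce isomorphisms. Because we use the maximum norm, the product pair $\mathbf Z_i^q$ is $(Z_{\eta_i}^q,\{\|\zeta\|>r_i\})$.

By (8) and the first four inequalities, we have maps of pairs
$$\mathbf Y_{s_1}\xrightarrow{\ \Phi\ }\mathbf Z_1^q\xrightarrow{\ \Psi\ }\mathbf Y_{s_2}\xrightarrow{\ \Phi\ }\mathbf Z_2^q\xrightarrow{\ \Psi\ }\mathbf Y_0 .$$
Straight line homotopies show that the composite of any two consecutive arrows is homotopic, as a map of pairs, to the inclusion. This uses the remaining inequalities and $\varepsilon_n<s_2$. In particular, the composite of all four arrows is an isomorphism on homology.

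Let $\iota:\mathbf Z_1\to\mathbf Z_2$ be the inclusion. The map $(\iota^q)_*$ is induced by the two middle arrows. It is therefore nonzero and factors through the homology of $\mathbf Y_{s_2}$, so it has rank one, with image in degree $N$.

The subspaces in our pairs are open, so the Künneth theorem identifies $(\iota^q)_*$ with $(\iota_*)^{\otimes q}$. Hence $\iota_*$ has rank one, with image in a degree $k$ satisfying $qk=N$.

Choose $u\in H^k(\mathbf Z_2)$ that is nonzero on the image of $\iota_*$. The map $\Phi:\mathbf Y_{s_1}\to\mathbf Z_2^q$ factors through $\iota^q$, and its composite with $\Psi$ is an isomorphism on homology. So it sends the fundamental class to a generator of $(\operatorname{im}\iota_*)^{\otimes q}$. Therefore $\Phi^*(u\times\dots\times u)\ne0$.

Finally, let $W=\{y:\|Dy\|\ge r_1\}$ and $v=D^*u\in H^k(Y,W)$. By (8), the sets $\psi^{-j}W$ cover $\partial Y$. The product in (3) is the restriction of $\Phi^*(u\times\dots\times u)$ to $(Y,\partial Y)$, so it is nonzero. ∎

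**Lemma 4.** *Let $(F,F_0)$ be a pair of finite dimensional compact metric spaces such that $H^*(F,F_0)$ is one dimensional. Let $\chi$ be a homeomorphism of the pair with $\chi^p=\mathrm{id}$. Let $W\subset F$ be closed, with $F_0\subset\bigcup_l\chi^{-l}W$, and let $v\in H^k(F,W)$. If $\prod_{0\le l<p}(\chi^l)^*v$ is nonzero in $H^{pk}(F,F_0)$, then $v$ restricts to a nonzero class on the fixed pair $(F^\chi,F_0^\chi)$.*

*Proof.* The restriction is defined because $F_0^\chi\subset W$. The map $y\mapsto(y,\chi y,\dots,\chi^{p-1}y)$ is an equivariant map of pairs $(F,F_0)\to(F,W)^p$. Let $U\in H^{pk}_{C_p}(F,F_0)$ be the pullback of the Steenrod power $\mathsf P(v)$ from Theorem D3.

Forgetting the action sends $U$ to the given product, which generates $H^*(F,F_0)$. By the Leray–Hirsch theorem, $U$ freely generates $H^*_{C_p}(F,F_0)$ over $H^*(BC_p)$. It therefore has nonzero multiples in arbitrarily high degrees. By Theorem D3(a), its restriction to the fixed pair is nonzero.

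By naturality, that restriction is the pullback of $\mathsf P\big(v|_{(F^\chi,F_0^\chi)}\big)$ along the diagonal. Since $\mathsf P(0)=0$, the restriction of $v$ is nonzero. ∎

## D Auxiliary

In Theorems D1–D3, spaces are compact, metrizable and finite dimensional, and coefficients are in $\mathbb F_p$.

**Theorem D1 (Smith).** *If a finite $p$-group acts on a cohomology sphere, then its fixed set is a cohomology sphere.*

See Bredon (1972), Chapter III.

**Theorem D2 (Borel).** *Let $E=C_p\times C_p$ act on a cohomology $m$-sphere. For $K\le E$, let $m(K)$ be the dimension of the cohomology sphere fixed by $K$. Then*
$$m-m(E)=\sum_{|K|=p}\big(m(K)-m(E)\big).$$

See Borel (1960), Chapter XIII.

**Theorem D3 (Localization and Steenrod powers).**

*(a) If $C_p$ acts on a pair $(F,F_0)$, then restriction to the fixed pair is an isomorphism on $H^j_{C_p}$ for all sufficiently large $j$.*

*(b) For every pair $(F,W)$ there is a natural map $\mathsf P:H^k(F,W)\to H^{pk}_{C_p}((F,W)^p)$, where $C_p$ permutes the factors cyclically. It satisfies $\mathsf P(0)=0$, and forgetting the action sends $\mathsf P(v)$ to $v\times\dots\times v$.*

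For (a), see Bredon (1972), Chapter VII. For (b), see Steenrod & Epstein (1962), Chapter VII. The construction there passes from finite complexes to compact pairs by continuity of Čech cohomology.

**Theorem D4 (Classification of Hilbert manifolds).** *Every homotopy equivalence between connected separable metrizable $\ell^2$-manifolds is homotopic to a homeomorphism.*

See Henderson & Schori (1970).
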